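\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{hypothesis}[thm]{Hypothesis}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Spurious zeros of numerical Fredholm determinants]{Spurious unstable zeros of numerical Fredholm determinants for Hamiltonian solitary waves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the numerical Fredholm determinant of a Birman--Schwinger operator, formed by domain truncation and quadrature, has the correct number of zeros in the right half-plane. We treat Hamiltonian systems of Schr\"odinger type on the real line with smooth, exponentially decaying potentials, and composite rules with real weights and order greater than two on quasi-uniform grids. When the grid is fine and the truncation error is negligible, all such rules split the zero at the origin into the same number of unstable zeros. We find this number and the asymptotic positions of the zeros, for any Jordan structure. Every exponentially localized standing wave of a phase-invariant nonlinear Schr\"odinger system in this class acquires at least one such zero, of size proportional to the grid spacing. For ground states of focusing scalar equations, truncation alone to a large interval gives exactly one unstable zero, whether or not the wave is stable. For the hyperbolic secant soliton and Simpson's rule the two effects compete. Asymptotically, the soliton is found to be stable only when the half-width of the domain lies in a window of length $\frac14\log\frac73$. Finally, for scalar ground states off the Vakhitov--Kolokolov threshold, we give explicit matrix weights that yield the correct count on all sufficiently fine and wide uniform grids staggered about the peak.
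\end{abstract}

\maketitle

\section{Introduction}

The spectral stability of a solitary wave is often decided by counting the zeros of an analytic function in the open right half-plane. We call these the \emph{unstable zeros}. Gesztesy, Latushkin and Makarov~\cite{GLM} showed that the usual choice, the Evans function, agrees up to a nonvanishing factor with a modified Fredholm determinant of a Birman--Schwinger operator. Bornemann~\cite{Bornemann} analyzed the evaluation of Fredholm determinants by quadrature. Gallo, Zweck and Latushkin~\cite{GZL,GZL2} combined these ideas into a numerical method for pulses. They truncate the kernel to $[-L,L]$, apply a composite Simpson's rule $Q$, and bound the difference between the resulting matrix determinant, $d_Q(\lambda)$, and the true determinant, $d(\lambda)$. They test the method on the hyperbolic secant soliton of the nonlinear Schr\"odinger (NLS) equation, for which $d(0)=0$, and observe that $|d_Q(0)|$ decays like the fourth power of the grid spacing, reaching values below $10^{-12}$.

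This test raises a question that an error bound cannot settle. The zero of $d$ at the origin has order four and lies on the boundary of the right half-plane. Since $d_Q(0)\ne0$, it has split. \emph{Where do the pieces go, and does $d_Q$ have the same number of unstable zeros as $d$?}

Several earlier results bear on this question. Bornemann~\cite{Bornemann} found second-order convergence for a Green's kernel. For a similar kernel, Karambal~\cite[Example 2]{Karambal} observed fourth-order convergence at a double eigenvalue and second-order convergence at a regular point. Brasche, Figari and Teta~\cite{BFT} and Brasche and Fulsche~\cite{BF} approximate Schr\"odinger operators and their eigenvalues by point interactions, which is how we interpret $d_Q$. It is known from homogenization that a rapidly oscillating potential of mean zero acts as a weak well; see Duch\^ene, Vuki\'cevi\'c and Weinstein~\cite{DVW}. A positive quadratic term of the same kind causes the order barrier for forward splitting methods with real coefficients~\cite{BLM}. The splitting of Hamiltonian eigenvalues under a given perturbation has been studied by Kapitula, Kevrekidis and Sandstede~\cite{KKS} for waves and by Mehrmann and Xu~\cite{MX} for matrices. For solitons in a periodic medium, the direction of the splitting depends on the position of the wave in the lattice~\cite{PSK}. That numerical errors scatter a multiple zero is of course familiar. What appears to be new is that, for the method of~\cite{GZL}, the direction of the scattering is forced. Unlike in~\cite{PSK}, it does not depend on the position of the grid.

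Our main result, Theorem~\ref{thm:main}, concerns the Hamiltonian problems of Hypothesis~\ref{hyp:wave} and the real rules of order greater than two in Hypothesis~\ref{hyp:rule}. Let $h$ be the grid spacing, and suppose that the truncation error is $o(h^2)$. Then, for small $h$, quadrature makes every zero eigenvalue of the Hessian of the energy negative. The number of unstable zeros created at the origin is determined by the Jordan chains there and their signs, and is the same for all such rules. For standing waves of phase-invariant NLS systems this number is never zero (Corollary~\ref{cor:main}). These zeros tend to the origin with $h$, so there is no conflict with the convergence theorems of~\cite{GZL}. However, refining the grid or raising the order of the rule does not remove them.

Truncation errs in the opposite direction, but for stable ground states of focusing equations it also creates an unstable zero (Theorem~\ref{thm:trunc}). For the hyperbolic secant soliton we determine the combined effect as $h\to0$ and $L\to\infty$ independently (Theorem~\ref{thm:sech}). The result accounts for the rate and the size of the error reported in~\cite{GZL}. For scalar ground states off the stability threshold we also give a remedy, which changes only the weights (Theorem~\ref{thm:cure}). Our sign arguments use self-adjointness, and we make no claim about the dissipative Ginzburg--Landau pulses of~\cite{GZL2}.

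In section~\ref{sec:background} we identify the true, truncated and numerical determinants as values of one function of a measure. In section~\ref{sec:reduction} we reduce this function to a small matrix near the origin. Truncation is treated in section~\ref{sec:trunc} and quadrature in section~\ref{sec:quad}. The modified weights are constructed in section~\ref{sec:cure}, and the hyperbolic secant soliton is worked out in section~\ref{sec:sech}. Zeros are always counted with multiplicity, and $n(\cdot)$ denotes the number of negative squares of a Hermitian form.

\section{Birman--Schwinger determinants and point interactions}\label{sec:background}

In this section we fix the class of spectral problems and collect some standard facts, in a form that allows the potential to be a measure.

\begin{hypothesis}\label{hyp:wave}
The real $k\times k$ matrices $J$, $\Omega$ and $V(x)$ satisfy $J^T=J^{-1}=-J$, $\Omega=\Omega^T>0$ and $V=V^T$. The function $V$ is smooth, and there is an $a>0$ so that $|V^{(j)}(x)|\le C_je^{-a|x|}$ for all $j\geq0$. The kernel of
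\[
\cH=-\partial_x^2+\Omega-V(x)
\]
has dimension $m\ge1$.
\end{hypothesis}

The spectral problem is $J\cH u=\lambda u$, or equivalently $(\cH+\lambda J)u=0$. Let $X=H^1(\R,\C^k)$ and $X^*=H^{-1}(\R,\C^k)$, and let $\langle\cdot,\cdot\rangle$ be the pairing that extends the $L^2$ inner product, conjugate linear in its first argument. By a \emph{potential} we mean a finite measure, $W$, on $\R$ whose values are real symmetric $k\times k$ matrices. It defines an operator $X\to X^*$ by $\langle u,Wv\rangle=\int u^*\,dW\,v$, whose norm we denote by $\|W\|$. The map $x\mapsto\delta_x\in H^{-1}$ is bounded and continuous. Hence this operator is a trace norm integral of operators of rank at most $k$, and so is trace class. We put $\cH_W=-\partial_x^2+\Omega-W$.

Let $\omega_0$ be the least eigenvalue of $\Omega$ and let $\Lambda=\C\setminus\{i\tau:\tau\in\R,\ |\tau|\ge\omega_0\}$. For $\lambda\in\Lambda$ the operator $\cG(\lambda)=(-\partial_x^2+\Omega+\lambda J)^{-1}:X^*\to X$ is convolution with
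\begin{equation}\label{eq:G}
\textsf G(x;\lambda)=\frac1{2\pi}\int_\R e^{itx}(t^2+\Omega+\lambda J)^{-1}dt.
\end{equation}
Taking the regular Fredholm determinant on $X$, we define
\[
d_W(\lambda)={\det}_1(\cI-\cG(\lambda)W)={\det}_1\big(\cG(\lambda)(\cH_W+\lambda J)\big).
\]

Three choices of $W$ concern us. We identify them using the invariance of the determinant under cyclic permutation of factors. If $V=V_\ell V_r$ is the polar factorization, then $d:=d_V$ is the determinant of the Birman--Schwinger kernel $-V_r(x)\textsf G(x-y;\lambda)V_\ell(y)$ on $L^2(\R,\C^k)$. For the NLS equation this is the only nonzero block of the kernel in~\cite[Section 7]{GZL}. The potential $\chi_{[-L,L]}V$ gives the determinant, $d_L$, of the truncated kernel. Finally, $W=\sum_jW_j\delta_{x_j}$ gives the block matrix determinant
\begin{equation}\label{eq:block}
d_W(\lambda)=\det\Big(I-\big[\textsf G(x_i-x_j;\lambda)W_j\big]_{i,j=1}^N\Big).
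\end{equation}
For a quadrature rule $Q(f)=\sum_jw_jf(x_j)$ and $W_j=w_jV(x_j)$, this is the numerical determinant, $d_Q$, of~\cite{GZL}. We use the subscripts $L$ and $Q$ in the same way for other objects that depend on $W$. The $2$-modified determinants differ by nonvanishing factors, and so have the same zeros.

We use the following consequence of the theory of Gohberg and Sigal~\cite{GS}: the order of a zero, $\lambda_0$, of $d_W$ equals the dimension of the generalized eigenspace of $J\cH_W$ at $\lambda_0$. Part (4) of the next result is a weak form of the Hamiltonian--Krein index theorem~\cite{KKS}.

\begin{prop}\label{prop:basic}
For every potential $W$, the function $d_W$ is analytic in $\Lambda$, and
\begin{enumerate}
\item $d_W(-\lambda)=d_W(\lambda)$ and $d_W(\bar\lambda)=\overline{d_W(\lambda)}$;
\item $d_W(\lambda)\to1$ as $\lambda\to+\infty$;
\item if $\cH_W$ is invertible, then $d_W(0)$ has sign $(-1)^{n(\cH_W)}$;
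\item $d_W$ has at most $n(\cH_W)$ unstable zeros.
\end{enumerate}
\end{prop}

\begin{proof}
Part (1) follows by transposition and conjugation. For $\lambda>0$ we have $|(t^2+\lambda J)^{-1}|=(t^4+\lambda^2)^{-1/2}$, so \eqref{eq:G} gives $\sup|\textsf G|=O(\lambda^{-1/2})$. Since $|\operatorname{Tr}(\cG W)^j|\le k(\sup|\textsf G|\int d|W|)^j$, the trace series for $\log d_W$ gives (2). Part (3) holds because $\cG(0)\cH_W$ is self-adjoint for the inner product $\langle\cdot,\cG(0)^{-1}\cdot\rangle$ and has $n(\cH_W)$ negative eigenvalues.

For (4), let $\mathsf F$ be the sum of the generalized eigenspaces of finitely many unstable zeros. On $\mathsf F$, the flow $e^{tJ\cH_W}$ preserves the form $\langle u,\cH_Wv\rangle$ and tends to zero as $t\to-\infty$. So the form vanishes on $\mathsf F$. If $\dim\mathsf F>n(\cH_W)$, some nonzero $u\in\mathsf F$ is orthogonal to the negative eigenspace of $\cH_W$. Then $\langle u,\cH_Wu\rangle=0$ forces $\cH_Wu=0$, whereas $J\cH_W$ is invertible on $\mathsf F$.
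\end{proof}

\begin{lem}\label{lem:trace}
Suppose that a sequence of potentials $W$ converges to $V$ in the sense of distributions, and that $\int e^{b|x|}d|W|$ stays bounded for some $b>0$. Then $W\to V$ in trace norm. In particular, $d_W\to d$ locally uniformly in $\Lambda$.
\end{lem}

\begin{proof}
We may assume that $b<a$. The rank-one operator $P(x)=\delta_x\langle\delta_x,\cdot\rangle$ is bounded and continuous in $x$ for the trace norm, and $W=\int P(x)\otimes dW(x)$. Given $\theta>0$, a partition of unity gives a finite sum $\sum_i\chi_i(x)P(y_i)$, with $\chi_i\in C_c^\infty$, that is within $\theta e^{b|x|}$ of $P(x)$ for all $x$. Hence the trace norm of $W-V$ is at most $C\theta+C\sum_i|\int\chi_i\,d(W-V)|=C\theta+o(1)$.
\end{proof}

Let $\mathsf E$ be the generalized kernel of $J\cH$. As in Grillakis, Shatah and Strauss~\cite{GSS}, we call the wave \emph{energetically stable} if there is a $c>0$ so that $\langle u,\cH u\rangle\ge c\|u\|_X^2$ whenever $\langle Je,u\rangle=0$ for all $e\in\mathsf E$. For such a wave, unstable zeros can only appear near the origin.

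\begin{lem}\label{lem:far}
Suppose that the wave is energetically stable. For each $r>0$, if $\|W-V\|$ is small enough then $d_W$ has no unstable zero with $|\lambda|\ge r$. In particular, $d$ has no unstable zeros.
\end{lem}

\begin{proof}
Put $\cE=W-V$, and suppose that $(\cH+\lambda J)u=\cE u$ with $\|u\|_X=1$, $\re\lambda>0$ and $|\lambda|\ge r$. As in the proof of Proposition~\ref{prop:basic}, $\langle u,\cH_Wu\rangle=0$, and so $\langle u,\cH u\rangle=O(\|\cE\|)$. For $e\in\mathsf E$ and $e'=J\cH e$, pairing the equation with $e$ gives
\[
\lambda\langle Je,u\rangle=-\langle Je',u\rangle-\langle e,\cE u\rangle .
\]
Since $J\cH$ is nilpotent on $\mathsf E$, induction shows that $\langle Je,u\rangle=O(\|\cE\|)$, uniformly in $\lambda$. Thus $u$ is within $O(\|\cE\|)$ of the subspace on which $\cH$ is coercive. This is a contradiction when $\|\cE\|$ is small.
\end{proof}

\section{Fredholm Determinants near the Origin}\label{sec:reduction}

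The goal of this section is to express $d_W$ near the origin in terms of an $m\times m$ matrix that is Hermitian on the imaginary axis. Let $\Phi$ be a real $k\times m$ matrix function whose columns are an $L^2$-orthonormal basis of $\ker\cH$, and let $\Phi^*u=\int\Phi^Tu\,dx$. Then $\cH+\Phi\Phi^*$ is invertible. We fix $r\in(0,\omega_0)$ so small that the origin is the only zero of $d$ in $|\lambda|\le r$, and that
\[
\cS_W(\lambda)=(\cH_W+\lambda J+\Phi\Phi^*)^{-1}:X^*\to X
\]
exists for $|\lambda|\le r$ whenever $\|W-V\|$ is small. We define
\[
M_W(\lambda)=I-\Phi^*\cS_W(\lambda)\Phi,\qquad
\kappa_W(\lambda)={\det}_1\big(\cG(\lambda)\cS_W(\lambda)^{-1}\big)\ne0,
\]
and omit the subscript when $W=V$. We note that $M_W(\lambda)^T=M_W(-\lambda)$ and $\overline{M_W(\lambda)}=M_W(\bar\lambda)$, so that $M_W(i\tau)$ is Hermitian for real $\tau$. As in Proposition~\ref{prop:basic}(3), $\kappa(0)$ has sign $(-1)^{n(\cH)}$. If $W\to V$ in trace norm, then $\kappa_W\to\kappa$ uniformly. Finally, let $\Phi_\lambda=\cS(\lambda)\Phi$. Then $\Phi_0=\Phi$, and by the differential equation every $x$-derivative of $\Phi_\lambda$ is bounded, uniformly for $|\lambda|\le r$.

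\begin{prop}\label{prop:reduce}
Suppose that $\cE=W-V$ has small norm. Then for $|\lambda|\le r$ and real $|\tau|\le r$,
\begin{align}
d_W(\lambda)&=\kappa_W(\lambda)\det M_W(\lambda),\label{eq:factor}\\
n(\cH_W+i\tau J)&=n(\cH)+n(M_W(i\tau)),\label{eq:inertia}\\
M_W(\lambda)&=M(\lambda)-\Phi_{-\bar\lambda}^*\cE\Phi_\lambda-(\cE\Phi)^*\cS(0)\cE\Phi
+O\big(\|\cE\|^2(\|\cE\|+|\lambda|)\big).\label{eq:expand}
\end{align}
Furthermore, $M(\lambda)=\lambda A+\lambda^2D+O(\lambda^3)$, where
\[
A=\Phi^*J\Phi,\qquad D=(J\Phi)^*\cS(0)J\Phi .
\]
\end{prop}

\begin{proof}
Since $\cH_W+\lambda J=\cS_W^{-1}(\cI-\cS_W\Phi\Phi^*)$, we obtain \eqref{eq:factor}. Computing the negative index of the form
\[
\begin{bmatrix}\cS_W(i\tau)^{-1}&\Phi\\ \Phi^*&I\end{bmatrix}
\]
from each of its Schur complements gives $n(\cH_W+i\tau J)=n(\cS_W(i\tau)^{-1})+n(M_W(i\tau))$. The operator $\cS_W(i\tau)^{-1}$ is joined to $\cH+\Phi\Phi^*$ through invertible Hermitian operators, so its index is $n(\cH)$. This proves \eqref{eq:inertia}.

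Next, $\cS_W=\cS+\cS\cE\cS+\cS\cE\cS_W\cE\cS$ and $\cS(\lambda)^*=\cS(-\bar\lambda)$. Therefore
\[
M_W(\lambda)=M(\lambda)-\Phi_{-\bar\lambda}^*\cE\Phi_\lambda-(\cE\Phi_{-\bar\lambda})^*\cS_W(\lambda)\cE\Phi_\lambda .
\]
In the last term we substitute $\Phi_\lambda=\Phi+O(|\lambda|)$ and $\cS_W(\lambda)=\cS(0)+O(\|\cE\|+|\lambda|)$ to get \eqref{eq:expand}. The expansion of $M$ follows from the Neumann series for $\cS(\lambda)$.
\end{proof}

The matrices $A$ and $D$ have a special feature for NLS systems. Consider
\begin{equation}\label{eq:system}
i\psi_t+\psi_{xx}+\partial_{\bar\psi}U(\psi)=0,\qquad\psi(t,x)\in\C^{k/2},
\end{equation}
where $U$ is smooth and real, $U(\psi)=O(|\psi|^4)$ near zero, and $U(e^{i\theta}\psi)=U(\psi)$. Let $e^{i\omega t}\Psi(x)$ be a nonzero, exponentially localized standing wave with $\omega>0$. In real coordinates the linearization about it satisfies Hypothesis~\ref{hyp:wave}, with $\Omega=\omega I$ and with $J$ representing multiplication by $-i$. By translation and phase invariance, $\Psi'$ and $J\Psi$ lie in $\ker\cH$.

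\begin{lem}\label{lem:galilei}
For such a wave, let $\xi\in\R^m$ be given by $\Phi\xi=\Psi'$. Then $A\xi=0$ and $\xi^TD\xi=\frac14\|\Psi\|_{L^2}^2$.
\end{lem}

\begin{proof}
Since $\cH J\Psi=0$, the function $y=-\frac12xJ\Psi$ satisfies $\cH y=J\Psi'$. Hence $A\xi=\Phi^*\cH y=0$, and $\cS(0)J\Psi'=y-\Phi\Phi^*y$. Therefore $\xi^TD\xi=\langle J\Psi',y\rangle=-\frac12\int x\Psi^T\Psi'\,dx=\frac14\|\Psi\|_{L^2}^2$.
\end{proof}

We conclude this section with the scalar equation $i\psi_t+\psi_{xx}+\gamma(|\psi|^2)\psi=0$, where $\gamma$ is smooth and real, and $\gamma(0)=0$. By a \emph{ground state} we mean a solution $e^{it}\phi(x)$ with $\phi$ positive, even and decaying, and $\phi'<0$ for $x>0$. Here $k=2$, $\Omega=I$ and $\cH=\diag(\cH_+,\cH_-)$, where
\[
\cH_\pm=-\partial_x^2+1-V_\pm,\qquad V_-=\gamma(\phi^2),\qquad V_+=V_-+2\phi^2\gamma'(\phi^2).
\]
By standard ODE theory, $\phi$ and $|\phi'|$ are comparable to $e^{-|x|}$ and $\min(|x|,1)e^{-|x|}$, respectively, and we may take $a=2$. By Sturm theory, $\ker\cH$ is spanned by $(\phi',0)^T$ and $(0,\phi)^T$, and $n(\cH)=1$. With $\Phi$ formed from these two functions, Lemma~\ref{lem:galilei} gives
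\begin{equation}\label{eq:Dground}
A=0,\qquad D=\diag\left(\frac{\|\phi\|^2}{4\|\phi'\|^2},\ \frac{\sigma}{\|\phi\|^2}\right),\qquad\sigma:=\langle\phi,\cH_+^{-1}\phi\rangle ,
\end{equation}
where the norms are those of $L^2$. We recall the criterion of Vakhitov and Kolokolov~\cite{VK,GSS}.

\begin{prop}\label{prop:VK}
A ground state with $\sigma<0$ is energetically stable. If $\sigma>0$, then $d$ has exactly one unstable zero.
\end{prop}

\begin{proof}
The columns $y_1,y_2$ of $\cS(0)J\Phi$ lie in $\mathsf E$. Suppose that $\sigma<0$, so that $\langle y_2,\cH y_2\rangle<0$, and let $u\perp J\mathsf E$. Then $u$ is $\cH$-orthogonal to $y_2$. Since $n(\cH)=1$, it follows that $\langle u,\cH u\rangle\ge0$, with equality only if $u=\Phi\xi$. In that case $u\perp Jy_1,Jy_2$ gives $D\xi=0$, so $u=0$. Positivity implies coercivity because $V:X\to X^*$ is compact. If $\sigma>0$, then $d(\lambda)\sim\kappa(0)\lambda^4\det D$ is negative for small $\lambda>0$, and we apply parts (2) and (4) of Proposition~\ref{prop:basic}.
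\end{proof}

\section{Zeros Created by Domain Truncation}\label{sec:trunc}

Before applying a quadrature rule, we consider the truncated determinant $d_L$. Cutting off an attractive tail raises the zero eigenvalues of $\cH$. The effect on the unstable zeros follows from a parity argument of the kind used by Grillakis~\cite{Grillakis} and Jones~\cite{Jones}.

\begin{thm}\label{thm:trunc}
Assume Hypothesis~\ref{hyp:wave}. Suppose that $n(\cH)=1$ and that $V(x)$ is positive definite for $|x|\ge L_0$. Let $L\ge L_0$ be such that $\cH_L$ has a negative eigenvalue, as is the case for all large $L$. Then $d_L$ has exactly one unstable zero, and this zero is real.
\end{thm}

\begin{rem}
The theorem applies to every ground state when the equation is focusing, in the sense that $\gamma'(0)>0$. So the number of unstable zeros of $d_L$ is the same for the stable cubic soliton as for the unstable soliton with $\gamma(|\psi|^2)=|\psi|^6$.
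\end{rem}

\begin{proof}
Let $e$ be the eigenfunction for the negative eigenvalue of $\cH$. Then $\langle e,\cH_Le\rangle<0$ for large $L$. If $u\perp e$, both terms on the right of
\[
\langle u,\cH_Lu\rangle=\langle u,\cH u\rangle+\int_{|x|>L}u^*Vu\,dx
\]
are nonnegative. If both vanish, then $\cH u=0$ and $u=0$ for $|x|>L$, so that $u=0$. Hence $\cH_L$ has at most one nonpositive eigenvalue. It is therefore invertible, with $n(\cH_L)=1$. By Proposition~\ref{prop:basic}, $d_L(0)<0$ and $d_L(+\infty)=1$, and $d_L$ has at most one unstable zero.
\end{proof}

\section{Zeros Created by Quadrature}\label{sec:quad}

In this section we show that quadrature lowers the zero eigenvalues of $\cH$, whatever the sign of $V$, and we locate the resulting zeros. We consider a sequence of rules, $Q(f)=\sum_jw_jf(x_j)$, with real weights, nodes in $[-L,L]$, and $\sum_jw_j=2L$. Each rule has a grid scale $h$, and $h\to0$ and $L\to\infty$ along the sequence. Let $F$ be the compactly supported function with
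\[
F'=\sum_jw_j\delta_{x_j}-\chi_{[-L,L]},\qquad\text{so that}\qquad Q(f)-\int_{-L}^Lf\,dx=-\int Ff'\,dx .
\]

\begin{hypothesis}\label{hyp:rule}
\leavevmode
\begin{enumerate}
\item There is a $C$ so that $|F|\le Ch$, and $\sum_{x_j\in I}|w_j|\le C$ for every interval $I$ of length one.
\item In the weak-$*$ topology of $L^\infty(\R)$, $h^{-1}F\to0$ and $h^{-2}F^2\to\rho$, where $\rho>0$ almost everywhere.
\item There is an $\ell$ so that, for each $b>0$, $Q(f)-\int_{-L}^Lf\,dx=o(h^2)$ uniformly over all $f$ with $|f^{(j)}(x)|\le e^{-b|x|}$ for $0\le j\le\ell$.
\end{enumerate}
\end{hypothesis}

\begin{rem}\label{rem:rules}
Consider a composite rule built from a fixed rule with real weights that is exact for quadratics, with panel widths between $ch$ and $Ch$. This includes the adaptive Simpson's rules of~\cite{GZL} with a bounded ratio of step sizes. On each panel, $F$ is a scaled copy of one nonzero real function that is orthogonal to linear functions. So (1) holds, (3) holds with error $O(h^3)$, and (2) holds along a subsequence of any subsequence. The counts below do not involve $\rho$, so they hold along the whole sequence. For Simpson's rule with uniform node spacing $h$, the function $F$ falls linearly from $h/3$ to $-2h/3$ and then from $2h/3$ to $-h/3$ on each panel, which gives $\rho=1/9$. By the Euler--Maclaurin formula the uniform trapezoidal rule also qualifies, with $\rho=1/12$.
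\end{rem}

The rule enters our results only through the matrix
\begin{equation}\label{eq:Sigma}
\Sigma=\int_\R\rho\,(V\Phi)^TV\Phi\,dx .
\end{equation}
This matrix is positive definite, since $V\Phi\xi=0$ implies that $(-\partial_x^2+\Omega)\Phi\xi=0$, and so $\xi=0$. Rellich's theorem~\cite[Section II.6]{Kato} states that an analytic matrix family that is Hermitian for real values of the parameter has analytic eigenvalues and an analytic orthonormal eigenbasis. So for small complex $\tau$,
\begin{equation}\label{eq:rellich}
\Sigma^{-1/2}M(i\tau)\Sigma^{-1/2}=R(\tau)\diag\big(\mu_1(\tau),\dots,\mu_m(\tau)\big)R(\tau)^{-1},
\end{equation}
where $R$ is analytic and invertible, and
\[
\mu_\alpha(\tau)=c_\alpha\tau^{s_\alpha}+O(\tau^{s_\alpha+1}),\qquad c_\alpha\in\R\setminus\{0\},\quad s_\alpha\ge1 .
\]
This is the graphical description of Jordan chains and their Krein signatures; see Koll\'ar and Miller~\cite{KM}. By \eqref{eq:factor}, $s=\sum_\alpha s_\alpha$ is the order of the zero of $d$ at the origin. We let $p$ be the number of positive eigenvalues of $M(i\tau)$ for real $\tau$ with $0<|\tau|\le r$. It is the same for both signs of $\tau$, since $M(-i\tau)=\overline{M(i\tau)}$. Neither $s$ nor $p$ depends on the rule.

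\begin{thm}\label{thm:main}
Assume Hypotheses~\ref{hyp:wave} and~\ref{hyp:rule}, and suppose that $e^{-aL}=o(h^2)$. Then the following hold for all but finitely many rules in the sequence.
\begin{enumerate}
\item $n(\cH_Q)=n(\cH)+m$ and $d_Q(0)=(-h^2)^m\big(\kappa(0)\det\Sigma+o(1)\big)$.
\item The function $d_Q$ has $s$ zeros in $|\lambda|<r$. They have the form $i\tau_0(1+o(1))$, where $\tau_0$ runs through the roots of the equations
\begin{equation}\label{eq:roots}
c_\alpha\tau^{s_\alpha}=h^2,\qquad\alpha=1,\dots,m.
\end{equation}
\item Exactly $2p$ of these zeros are purely imaginary, and exactly $s/2-p$ are unstable.
\item If the wave is energetically stable, then $d_Q$ has no other unstable zeros.
\end{enumerate}
\end{thm}

\begin{rem}
The branch $\mu_\alpha$ contributes $s_\alpha/2-1$ unstable zeros if $s_\alpha$ is even and $c_\alpha>0$, and $\lfloor s_\alpha/2\rfloor$ otherwise. So it is harmless only if $s_\alpha=1$, or if $s_\alpha=2$ and $c_\alpha>0$.
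\end{rem}

The term of \eqref{eq:expand} that is linear in $\cE$ is the error of the rule on a smooth function, and is negligible. The quadratic term is evaluated in the following lemma, whose proof uses a quasi-derivative as in~\cite{SS}. For a quadrature rule,
\begin{equation}\label{eq:Esplit}
\cE=VF'-\chi_{|x|>L}V,\qquad\|\cE\|\le C(h+e^{-aL}),
\end{equation}
where the bound follows from $\langle u,VF'v\rangle=-\int F\,(u^*Vv)'dx$.

\begin{lem}\label{lem:quad}
Assume Hypotheses~\ref{hyp:wave} and~\ref{hyp:rule}, and let $\eta=h^{-1}F'V\Phi$. Then the columns of $\eta$ tend weakly to zero in $X^*$, and $\eta^*\cS(0)\eta\to\Sigma$.
\end{lem}

\begin{proof}
We have $\eta=g'-g_1$, where $g=h^{-1}FV\Phi$ and $g_1=h^{-1}F(V\Phi)'$. Both $g$ and $g_1$ are bounded by $Ce^{-a|x|}$ and tend weakly to zero in $L^2$. This proves the first claim, and shows that $u=\cS(0)\eta$ tends weakly to zero in $H^1$. By the equation for $u$, the function $v=u'+g$ satisfies
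\[
v'=(\Omega-V)u+\Phi\Phi^*u+g_1 .
\]
So $v$ also tends weakly to zero in $H^1$. Hence $u$ and $v$ are uniformly bounded and tend to zero pointwise. Now
\[
\eta^*u=-\int g^Tu'\,dx-\int g_1^Tu\,dx=\int g^Tg\,dx-\int g^Tv\,dx-\int g_1^Tu\,dx .
\]
The first integral on the right tends to $\Sigma$ by Hypothesis~\ref{hyp:rule}(2). The other two tend to zero by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Hypothesis~\ref{hyp:rule}(1), Lemma~\ref{lem:trace} applies with $b=a/2$. So $\kappa_Q\to\kappa$, and by Hurwitz's theorem $d_Q$ has $s$ zeros in $|\lambda|<r$, all tending to the origin. We may therefore shrink $r$ so that \eqref{eq:rellich} holds for $|\tau|\le r$.

The entries of $\Phi_{-\bar\lambda}(x)^*V(x)\Phi_\lambda(x)$ and their first $\ell$ derivatives are bounded by $Ce^{-a|x|}$, uniformly in $\lambda$. By Hypothesis~\ref{hyp:rule}(3) and the assumption on $L$, it follows that $\Phi_{-\bar\lambda}^*\cE\Phi_\lambda=o(h^2)$ uniformly. By \eqref{eq:Esplit}, $\|\cE\|=O(h)$ and $\cE\Phi=h\eta+o(h^2)$. So \eqref{eq:expand} and Lemma~\ref{lem:quad} give
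\begin{equation}\label{eq:key}
M_Q(\lambda)=M(\lambda)-h^2\big(\Sigma+O(|\lambda|)+o(1)\big),\qquad|\lambda|\le r .
\end{equation}
In particular, $M_Q(0)=-h^2(\Sigma+o(1))$ is negative definite. Part (1) now follows from \eqref{eq:factor} and \eqref{eq:inertia}.

For (2), equations \eqref{eq:rellich} and \eqref{eq:key} show that $\det M_Q(i\tau)=f_1(\tau)\det\Sigma$, where
\[
f_t(\tau)=\det\big(\diag(\mu_\alpha(\tau)-h^2)-th^2Z(\tau)\big),\qquad0\le t\le1,
\]
and $Z$ is analytic with $|Z(\tau)|\le C|\tau|+o(1)$. If $f_t(\tau)=0$, then for some $\alpha$,
\[
|\mu_\alpha(\tau)-h^2|\le h^2|Z(\tau)| .
\]
Since $\mu_\alpha$ vanishes only at the origin, this first forces $\tau\to0$. It then gives $c_\alpha\tau^{s_\alpha}=h^2(1+o(1))$, uniformly in $t$. Fix a small $\theta>0$, and surround each root $\tau_0$ of \eqref{eq:roots} by the disc of radius $\theta|\tau_0|$. The ratio of two distinct roots is either a constant other than one, or tends to zero or infinity. So for small $h$ the discs about distinct roots are disjoint, and their interiors contain all the zeros of every $f_t$. By the argument principle, the number of zeros in each disc does not depend on $t$. For $t=0$ it is the number of the equations \eqref{eq:roots} that $\tau_0$ solves. This proves (2).

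For (3), the number of positive roots in \eqref{eq:roots} is the number of $\alpha$ for which $\mu_\alpha(\tau)>0$ when $\tau$ is small and positive. This number is $p$, and in the same way there are $p$ negative roots. For small $\theta$ the discs about the other roots miss the real axis. So $\det M_Q(i\tau)$ has at most $2p$ real zeros. On the other hand, the Hermitian matrix $M_Q(i\tau)$ has no positive eigenvalues at $\tau=0$, and by \eqref{eq:key} it has $p$ of them at $\tau=\pm r$. As $\tau$ passes a zero of the determinant, the number of positive eigenvalues changes by at most the nullity, which is at most the order of the zero. So there are at least $p$ zeros in each of $(0,r)$ and $(-r,0)$. Thus exactly $2p$ zeros of $d_Q$ in $|\lambda|<r$ are imaginary. As $d_Q$ is even, half of the other $s-2p$ are unstable.

Finally, (4) follows from Lemma~\ref{lem:far}.
\end{proof}

\begin{cor}\label{cor:main}
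Under the assumptions of Theorem~\ref{thm:main}, the following hold for all but finitely many rules.
\begin{enumerate}
\item For every nonzero, exponentially localized standing wave of \eqref{eq:system} with $\omega>0$, the function $d_Q$ has an unstable zero $\lambda=(c+o(1))h$, where $c>0$.
\item If $A=0$ and $D$ is invertible, the zeros of $d_Q$ near the origin satisfy $\lambda^2=(\beta+o(1))h^2$, where $\beta$ runs through the eigenvalues of $D^{-1}\Sigma$. The number that are unstable is the number of positive eigenvalues of $D$.
\item For a ground state with $\sigma<0$, the function $d_Q$ has exactly one unstable zero. It is real, and
\[
\lambda=\frac{2h}{\|\phi\|_{L^2}}\left(\int_\R\rho\,V_+^2\,(\phi')^2dx\right)^{1/2}(1+o(1)).
\]
For a ground state with $\sigma>0$, the function $d_Q$ has exactly three unstable zeros, whereas $d$ has one.
\end{enumerate}
\end{cor}

\begin{proof}
Let $\widehat A=\Sigma^{-1/2}A\Sigma^{-1/2}$ and $\widehat D=\Sigma^{-1/2}D\Sigma^{-1/2}$. The functions $\mu_\alpha(\tau)/\tau$ are the eigenvalues of the Hermitian family $i\widehat A-\tau\widehat D+O(\tau^2)$. By first-order perturbation theory, those that vanish at $\tau=0$ have as their slopes the eigenvalues of the compression of $-\widehat D$ to $\ker\widehat A$. In case (1), Lemma~\ref{lem:galilei} provides a vector, $\Sigma^{1/2}\xi\in\ker\widehat A$, on which the form of $\widehat D$ is positive. So $s_\alpha=2$ and $c_\alpha<0$ for some $\alpha$, and we take $c=|c_\alpha|^{-1/2}$. In case (2), every $s_\alpha$ is $2$ and the $c_\alpha$ are the eigenvalues of $-\widehat D$, which gives the claim.

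For (3), both $\Sigma$ and $D$ are diagonal, and $D$ is given by \eqref{eq:Dground}. If $\sigma<0$, we apply (2), Proposition~\ref{prop:VK} and Theorem~\ref{thm:main}(4). The zero is real because its conjugate is also an unstable zero. If $\sigma>0$, there are two unstable zeros near the origin, and a third near the unstable zero of $d$. Since $n(\cH_Q)=3$, Proposition~\ref{prop:basic}(4) allows no more.
\end{proof}

\section{Symmetry-Preserving Weights}\label{sec:cure}

Formula \eqref{eq:block} makes sense for arbitrary blocks $W_j$. In this section we use this freedom to keep the zero at the origin intact for a ground state. The aim is similar to that of discretizations of nonlinear wave equations that retain a translation mode~\cite{Kevrekidis}, but here we only need the values of $\phi$ and $\phi'$ at the nodes.

Let $x_1<\dots<x_N$ be nonzero nodes that are symmetric about the origin. Let $\Delta_j=x_{j+1}-x_j$, with $\Delta_0=\Delta_N=\infty$. For a function $y$, put
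\[
b_j(y)=(\coth\Delta_{j-1}+\coth\Delta_j)\,y(x_j)-\frac{y(x_{j-1})}{\sinh\Delta_{j-1}}-\frac{y(x_{j+1})}{\sinh\Delta_j},
\]
where terms with an infinite denominator are omitted. We replace $w_jV(x_j)$ by
\begin{equation}\label{eq:weights}
W_j=\diag\left(\frac{b_j(\phi')}{\phi'(x_j)},\ \frac{b_j(\phi)}{\phi(x_j)}\right).
\end{equation}

\begin{thm}\label{thm:cure}
Let $\phi$ be a ground state, and let $W=\sum_jW_j\delta_{x_j}$ be given by \eqref{eq:weights}.
\begin{enumerate}
\item For every such set of nodes, the $W_j$ are the only blocks for which $\cH_W$ has null vectors that agree with $(\phi',0)^T$ and $(0,\phi)^T$ at the nodes. The function $d_W$ vanishes to order at least four at the origin and has at most one unstable zero.
\item Suppose that $\sigma\ne0$ and that the nodes are $\pm h/2,\pm3h/2,\dots,\pm L$. There are $h_*,L_*>0$ so that, if $h<h_*$ and $L>L_*$, then $d_W$ and $d$ have the same number of unstable zeros.
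\end{enumerate}
\end{thm}

\begin{proof}
Let $B_j\in H^1(\R)$ be the function that solves $u''=u$ off the nodes, equals one at $x_j$, and vanishes at the other nodes. Then $B_j\ge0$ and $0<\sum_jB_j\le1$. For $y\in H^2(\R)$ let $\cP y=\sum_jy(x_j)B_j$. Computing the jumps of the derivative gives the first of the identities
\begin{equation}\label{eq:spline}
(1-\partial_x^2)\cP y=\sum_jb_j(y)\delta_{x_j},\qquad b_j(y)=\int B_j\,(y-y'')\,dx .
\end{equation}
The second follows because $(1-\partial_x^2)B_j$ is a measure on the nodes, where $y-\cP y$ vanishes.

For any choice of blocks, a null vector, $u$, of $\cH_W$ satisfies $u=\cP u$ componentwise. By \eqref{eq:spline}, the null vectors in (1) therefore exist if and only if $W_j\diag(\phi'(x_j),\phi(x_j))=\diag(b_j(\phi'),b_j(\phi))$ for all $j$. This is \eqref{eq:weights}.

With these blocks, $\cH_W$ is a direct sum of two scalar operators, whose kernels are spanned by the odd function $\cP\phi'$ and the even function $\cP\phi$. These functions are orthogonal, so $J$ maps $\ker\cH_W$ into the range of $\cH_W$. Hence the generalized kernel of $J\cH_W$ has dimension at least four.

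Next, $\cP\phi$ is positive, and $\cP\phi'$ vanishes only at the origin. Let $y$ be either of these functions, and let $u\in H^1$ have compact support in $\{y\ne0\}$. Testing the equation for $y$ against $|u|^2/y$ shows that the corresponding scalar form at $u$ equals $\int y^2|(u/y)'|^2dx\ge0$. By density, $\cH_W\ge0$ on the subspace $\{u\in X:u_1(0)=0\}$, which has codimension one. So $n(\cH_W)\le1$, and Proposition~\ref{prop:basic}(4) completes the proof of (1).

For (2), consider any sequence of grids with $h\to0$ and $L\to\infty$. By \eqref{eq:spline},
\[
W_j=\int B_j(x)\diag\left(V_+(x)\frac{\phi'(x)}{\phi'(x_j)},\ V_-(x)\frac{\phi(x)}{\phi(x_j)}\right)dx .
\]
Since $|x_j|\ge h/2$, the two ratios are uniformly bounded on the support of $B_j$. This includes the end nodes, for which the support extends outward to infinity. So $|W_j|\le C\int B_j|V|\,dx$. Hence $\sum_je^{|x_j|}|W_j|$ is bounded, and the nodes in $[-\theta,\theta]$ carry total weight $O(\theta+h)$. On compact subsets of $\R\setminus\{0\}$ the ratios tend to one and $\int B_j\,dx=2\tanh(h/2)$, so that $W_j=h(V(x_j)+o(1))$ uniformly. Thus Lemma~\ref{lem:trace} applies.

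As $\sigma\ne0$, the zero of $d$ at the origin has order four. By Hurwitz's theorem, $d_W$ eventually has exactly four zeros in $|\lambda|<r$, and by (1) all of them are at the origin. If $\sigma<0$, then Proposition~\ref{prop:VK} and Lemma~\ref{lem:far} show that neither $d$ nor $d_W$ has an unstable zero. If $\sigma>0$, then $d$ has exactly one. The function $d_W$ has one nearby, and by (1) it has no other.
\end{proof}

\section{Results for the Hyperbolic Secant Soliton}\label{sec:sech}

In this section we drop the assumption that the truncation error is negligible, and treat the example in~\cite[Section 7]{GZL}. We take $\gamma(|\psi|^2)=2|\psi|^2$, so that
\[
\phi=\sech x,\qquad V_+=6\sech^2x,\qquad V_-=2\sech^2x .
\]
With this time scale, our $\lambda$ is twice the spectral parameter of~\cite{GZL}. The formula for the determinant given there becomes
\begin{equation}\label{eq:evans}
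d(\lambda)=\frac{\lambda^4}{(1+\sqrt{1-i\lambda})^4(1+\sqrt{1+i\lambda})^4}=\frac{\lambda^4}{256}+O(\lambda^6).
\end{equation}
Since $\cH_+(\phi+x\phi')=-2\phi$ and $\|\phi\|^2=2$, we have $\sigma=-\frac12$. So the soliton is energetically stable.

\begin{thm}\label{thm:sech}
Let $Q$ be the composite Simpson's rule on $[-L,L]$ with uniform node spacing $h$, where $L/h$ is an integer. Put
\[
\varepsilon^2=h^2+e^{-4L},\qquad L_1=\frac14\log\frac{135}{4h^2},\qquad L_2=\frac14\log\frac{315}{4h^2}.
\]
As $h\to0$ and $L\to\infty$ independently, the four zeros of $d_Q$ near the origin are $\pm\lambda_1,\pm\lambda_2$, where $\lambda_1^2$ and $\lambda_2^2$ are real and
\begin{equation}\label{eq:lambdas}
\lambda_1^2=\frac{128}{105}h^2-96e^{-4L}+o(\varepsilon^2),\qquad
\lambda_2^2=32e^{-4L}-\frac{128}{135}h^2+o(\varepsilon^2).
\end{equation}
Furthermore,
\begin{equation}\label{eq:value}
d_Q(0)=-12\Big(e^{-4L}-\frac{4h^2}{135}\Big)\Big(e^{-4L}-\frac{4h^2}{315}\Big)+o(\varepsilon^4).
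\end{equation}
For each $\theta>0$, if $h$ is small enough and $L$ is large enough, then $d_Q$ has no unstable zeros when $L_1+\theta\le L\le L_2-\theta$, and exactly one when $L\le L_1-\theta$ or $L\ge L_2+\theta$.
\end{thm}

\begin{rem}
The window has length $L_2-L_1=\frac14\log\frac73\approx0.21$. On shorter domains the unstable zero comes from the phase mode, and on longer domains it comes from the translation mode.
\end{rem}

\begin{proof}
Consider any sequence with $h\to0$ and $L\to\infty$. It satisfies Hypothesis~\ref{hyp:rule} with $\rho=1/9$. By \eqref{eq:Esplit}, $\|\cE\|=O(\varepsilon)$ and $\cE\Phi=h\eta+O(e^{-3L})$ in $X^*$. So by Lemma~\ref{lem:quad}, $\varepsilon^{-1}\cE\Phi$ tends weakly to zero, and $(\cE\Phi)^*\cS(0)\cE\Phi=h^2\Sigma+o(\varepsilon^2)$. Fix $K>0$ and let $|\lambda|\le K\varepsilon$. Since $\Phi_\lambda=\Phi-\lambda\cS(0)J\Phi+O(\varepsilon^2)$ in $X$, the weak convergence and Hypothesis~\ref{hyp:rule}(3) give
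\[
\Phi_{-\bar\lambda}^*\cE\Phi_\lambda=\Phi^*\cE\Phi+o(\varepsilon^2)=-T+o(\varepsilon^2),\qquad T=\int_{|x|>L}\Phi^TV\Phi\,dx .
\]
Therefore, by \eqref{eq:expand},
\begin{equation}\label{eq:both}
M_Q(\lambda)=\lambda^2D-h^2\Sigma+T+o(\varepsilon^2),\qquad|\lambda|\le K\varepsilon .
\end{equation}

The matrices $D$, $\Sigma$ and $T$ are diagonal. The normalization of the columns of $\Phi$ cancels from the equations for the zeros, so we list their entries for the columns $(\phi',0)^T$ and $(0,\phi)^T$. Using $\int\sech^6x\,dx=\frac{16}{15}$ and $\int\sech^6x\tanh^2x\,dx=\frac{16}{105}$, we find that
\[
D=\diag\left(\tfrac12,-\tfrac12\right),\quad
\Sigma=\diag\left(\tfrac{64}{105},\tfrac{64}{135}\right),\quad
T=e^{-4L}\big(\diag(48,16)+o(1)\big).
\]
The rule is symmetric and the two columns of $\Phi$ have opposite parity, so $M_Q(\lambda)$ is exactly diagonal. Since $M_Q(\lambda)^T=M_Q(-\lambda)$, each diagonal entry is an analytic function of $\lambda^2$, and it has real coefficients. For large $K$, Rouch\'e's theorem and \eqref{eq:both} show that each entry has exactly one zero as a function of $\lambda^2$ in $|\lambda|\le K\varepsilon$. This zero is therefore real, and \eqref{eq:both} gives \eqref{eq:lambdas}.

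By \eqref{eq:factor} and \eqref{eq:both}, $d_Q(0)=\kappa(0)(\det D)\lambda_1^2\lambda_2^2+o(\varepsilon^4)$, where $D$ is again normalized as in section~\ref{sec:reduction}. By \eqref{eq:evans}, $\kappa(0)\det D=1/256$, which gives \eqref{eq:value}. Finally, by Lemma~\ref{lem:far} the number of unstable zeros is the number of the $\lambda_i^2$ that are positive. The leading terms in \eqref{eq:lambdas} are $96(e^{-4L_2}-e^{-4L})$ and $32(e^{-4L}-e^{-4L_1})$. They dominate the errors when $L$ is at distance at least $\theta$ from $L_1$ and $L_2$.
\end{proof}

We close by comparing the leading terms in Theorem~\ref{thm:sech} with the computations reported in~\cite{GZL}, taking the $\Delta x$ used there to be the node spacing. The numbers below are evaluations of asymptotic formulae, and are not certified bounds at these values of $h$ and $L$.

For $\Delta x=0.0293$, the error at the origin is reported to fall exponentially until $L\approx2.8$ and then to level off. By \eqref{eq:value} it falls like $12e^{-8L}$ until $L$ approaches the window, which for this spacing is $2.64<L<2.86$. For $L\approx7.32$, the error is reported to be of fourth order, and to be below $10^{-12}$ at $\Delta x\approx0.0037$. In this regime \eqref{eq:value} gives
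\[
d_Q(0)\approx-\frac{64}{14175}h^4\approx-8.5\times10^{-13}.
\]
By Theorem~\ref{thm:main}(1), the exponent four is $2m$, twice the number of symmetries, and does not come from the order of Simpson's rule. The trapezoidal rule gives the same exponent, with $9/16$ times the constant. The negative sign reflects the unstable zero. In the time scale of~\cite{GZL} this zero is at $\lambda\approx h\sqrt{32/105}\approx2\times10^{-3}$, which is nine orders of magnitude larger than the error in the determinant at the origin.

\begin{thebibliography}{99}

\bibitem{BLM} K.~Beauchard, A.~Busnot Laurent and F.~Marbach, \emph{Control theory and splitting methods}, arXiv:2407.02127.

\bibitem{Bornemann} F.~Bornemann, \emph{On the numerical evaluation of Fredholm determinants}, Math. Comp. 79 (2010), 871--915.

\bibitem{BFT} J.~F. Brasche, R.~Figari and A.~Teta, \emph{Singular Schr\"odinger operators as limits of point interaction Hamiltonians}, Potential Anal. 8 (1998), 163--178.

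\bibitem{BF} J.~F. Brasche and R.~Fulsche, \emph{Approximation of eigenvalues of Schr\"odinger operators}, arXiv:1712.03754.

\bibitem{DVW} V.~Duch\^ene, I.~Vuki\'cevi\'c and M.~I. Weinstein, \emph{Scattering and localization properties of highly oscillatory potentials}, Comm. Pure Appl. Math. 67 (2014), 83--128.

\bibitem{GZL} E.~Gallo, J.~Zweck and Y.~Latushkin, \emph{Numerical Fredholm determinants for matrix-valued kernels on the real line}, arXiv:2507.22875.

\bibitem{GZL2} E.~Gallo, J.~Zweck and Y.~Latushkin, \emph{Stability of Ginzburg--Landau pulses via Fredholm determinants of Birman--Schwinger operators}, arXiv:2603.29040.

\bibitem{GLM} F.~Gesztesy, Y.~Latushkin and K.~A. Makarov, \emph{Evans functions, Jost functions, and Fredholm determinants}, Arch. Ration. Mech. Anal. 186 (2007), 361--421.

\bibitem{GS} I.~C. Gohberg and E.~I. Sigal, \emph{An operator generalization of the logarithmic residue theorem and the theorem of Rouch\'e}, Math. USSR-Sb. 13 (1971), 603--625.

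\bibitem{Grillakis} M.~Grillakis, \emph{Linearized instability for nonlinear Schr\"odinger and Klein--Gordon equations}, Comm. Pure Appl. Math. 41 (1988), 747--774.

\bibitem{GSS} M.~Grillakis, J.~Shatah and W.~Strauss, \emph{Stability theory of solitary waves in the presence of symmetry, II}, J. Funct. Anal. 94 (1990), 308--348.

\bibitem{Jones} C.~K.~R.~T. Jones, \emph{Instability of standing waves for non-linear Schr\"odinger-type equations}, Ergodic Theory Dynam. Systems 8* (1988), 119--138.

\bibitem{KKS} T.~Kapitula, P.~G. Kevrekidis and B.~Sandstede, \emph{Counting eigenvalues via the Krein signature in infinite-dimensional Hamiltonian systems}, Phys. D 195 (2004), 263--282.

\bibitem{Karambal} I.~Karambal, \emph{Numerical evaluation of operator determinants}, arXiv:1210.4076.

\bibitem{Kato} T.~Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, Berlin, 1976.

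\bibitem{Kevrekidis} P.~G. Kevrekidis, \emph{On a class of discretizations of Hamiltonian nonlinear partial differential equations}, Phys. D 183 (2003), 68--86.

\bibitem{KM} R.~Koll\'ar and P.~D. Miller, \emph{Graphical Krein signature theory and Evans--Krein functions}, SIAM Rev. 56 (2014), 73--123.

\bibitem{MX} V.~Mehrmann and H.~Xu, \emph{Perturbation of purely imaginary eigenvalues of Hamiltonian matrices under structured perturbations}, Electron. J. Linear Algebra 17 (2008), 234--257.

\bibitem{PSK} D.~E. Pelinovsky, A.~A. Sukhorukov and Yu.~S. Kivshar, \emph{Bifurcations and stability of gap solitons in periodic potentials}, Phys. Rev. E 70 (2004), 036618.

\bibitem{SS} A.~M. Savchuk and A.~A. Shkalikov, \emph{Sturm--Liouville operators with singular potentials}, Math. Notes 66 (1999), 741--753.

\bibitem{VK} N.~G. Vakhitov and A.~A. Kolokolov, \emph{Stationary solutions of the wave equation in a medium with nonlinearity saturation}, Radiophys. Quantum Electron. 16 (1973), 783--789.

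\end{thebibliography}

\end{document}
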